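# On Exact Generation from Hidden Markov Models in Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) are a standard test of what parallel language models can generate. The runs of a *fixed* automaton can be sampled exactly in constant depth, but the construction depends on the automaton and does not cover a memory that grows with the text. We show that every HMM with $w$ states and $\beta$-bit probabilities can be sampled **with zero error** by a Boolean circuit of absolute constant depth, whose size is polynomial in $w$, $\beta$, the vocabulary size, and the length. Thus every polynomial-width small-space source with dyadic probabilities is an $\mathsf{AC}^0$ source. A diffusion language model with an $\mathsf{AC}^0$ denoiser and polynomial scratch space generates any such source exactly in two steps, which is optimal. We assume nothing about mixing, stationarity, or algebraic structure.

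## 1 Introduction

Producing a solved instance of a problem can be much easier than solving a given one. For example, polynomial-size constant-depth circuits ($\mathsf{AC}^0$) cannot compute parity (Furst et al., 1984). Yet for uniform bits $r_i$, the string $(r_1, r_1\oplus r_2,\dots,r_{n-1}\oplus r_n, r_n)$ is a uniform word followed by its parity (Babai, 1987). This matters for diffusion language models (DLMs), because one pass of a finite-precision transformer is an $\mathsf{AC}^0$ computation (Li et al., 2024). Lower bounds for state tracking therefore do not tell us how many steps *generation* needs.

HMMs are the natural place to ask. Under random unmasking, one HMM already requires linearly many steps (Feng et al., 2025). With scratch space or revision, two steps suffice for parity (Jiang et al., 2026) and for the runs of any fixed automaton (Zhang et al., 2026). These results concern constant memory. A counter, a pointer into the text, or a recurrent network with $O(\log n)$ bits of state needs polynomially many states. Such generators are the *small-space sources* of complexity theory (Kamp et al., 2006; Chattopadhyay et al., 2022). Can constant-depth circuits reproduce all of them? We show that they can.

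> **Takeaway 1 (Theorem 1, Corollary 2).** Every HMM with polynomially many states and polynomially many bits per probability has an exact $\mathsf{AC}^0$ sampler.

> **Takeaway 2 (Corollary 4).** A DLM with polynomial scratch space generates every such HMM exactly in two steps, without revising any token.

Exactness is a separate difficulty from approximation. Repetition does not reduce total variation error, and a sampler with small error may never produce the rare strings. A construction of size $\mathrm{poly}(1/\varepsilon)$ needs exponential size before it says anything about a string of probability $2^{-n}$. We handle this with samplers whose missing mass can be recognized by a shallow test.

> **Takeaway 3 (Theorem 6).** If the mass that a sampler misses is small and recognizable on every segment of the chain, all of it can be restored in constant depth.

Appendix A discusses related work and the origins of our tools.

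## 2 Preliminaries

Logarithms are base two. A *dyadic* number is an integer divided by a power of two.

### 2.1 Sequence models

**HMMs.** An HMM with $w$ states and vocabulary $\Sigma$ generates $n$ symbols. It moves along a Markov chain and emits one symbol from each state visited. Its probabilities may depend on the position. It is a *$\beta$-bit* HMM if they are all multiples of $2^{-\beta}$.

**Trellises.** A *trellis* is a directed graph with layers $0,\dots,n$ and at most $w$ vertices per layer. The first layer is a single source $o$, and the last is a single sink $f$. Edges join consecutive layers and have integer weights in $[0,2^\beta]$. The weight $W(x)$ of a path $x$ is the product of its edge weights.

Let $Z_{uv}$ be the total weight of the paths from $u$ to $v$, with $Z_{uu}=1$. We only consider pairs with $Z_{uv}>0$, and we delete vertices that lie on no $o$–$f$ path of positive weight. Let $\widehat Z_{uv}$ be the least power of two that is at least $Z_{uv}$, and let $P_{uv}=W/Z_{uv}$ be the induced law on $u$–$v$ paths. We drop the subscripts for $(o,f)$. Under $P$, the visited vertices $X_0,\dots,X_n$ form a Markov chain with constant endpoints.

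### 2.2 Parallel generators

**Samplers.** Our circuits have NOT gates, unbounded fan-in AND and OR gates, and fair random bits. Size counts wires and inputs. A *sampler* for a measure $\mu$ of mass at most one outputs each $x$ with probability exactly $\mu(x)$, and otherwise outputs the failure symbol $\bot$. "Constant depth" always refers to an absolute constant. Circuits may depend arbitrarily on the model they sample.

**DLMs.** We use the circuit model of Jiang et al. (2026) and Zhang et al. (2026). Generation starts from a fully masked sequence. In each step, a deterministic $\mathsf{AC}^0$ policy selects masked positions. A randomized $\mathsf{AC}^0$ predictor then fills them independently, given the current sequence. Designated scratch positions are discarded at the end.

## 3 Theoretical results

All proofs are in Appendix D and use the gadgets of Appendix C.

### 3.1 HMMs have exact constant-depth samplers

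**Theorem 1.** *For every trellis, $W/\widehat Z$ has a sampler of constant depth and size $\mathrm{poly}(n,w,\beta)$. In particular, if $Z$ is a power of two, the sampler never fails and its output law is exactly $P$.*

**Corollary 2.** *The following hold with circuits of constant depth.*

1. *Every $\beta$-bit HMM, including its hidden states, is sampled exactly in size $\mathrm{poly}(n,w,|\Sigma|,\beta)$.*
2. *Every HMM with real parameters is sampled within total variation $\varepsilon$ in size $\mathrm{poly}(n,w,|\Sigma|,\log(1/\varepsilon))$.*
3. *Condition a $\beta$-bit HMM on acceptance by a deterministic automaton with $w'$ states, an event of any positive probability. Some circuit of size $\mathrm{poly}(n,w,w',|\Sigma|,\beta,k)$ fails with probability at most $2^{-k}$ and otherwise has exactly the conditional law.*

The error in (2) and the failures in (3) are unavoidable, since finitely many fair bits produce only dyadic probabilities.

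**Corollary 3.** *If $\varphi$ is computed by a polynomial-width ordered read-once branching program, then $(x,\varphi(x))$ for uniform $x\in\{0,1\}^n$ is exactly samplable in $\mathsf{AC}^0$.*

This includes every symmetric function. For those, the sampler of Viola (2012) has exponentially small error.

**Corollary 4.** *A DLM with polynomial scratch space and no revision generates any HMM with $w,|\Sigma|,\beta\le\mathrm{poly}(n)$ exactly in two steps. One step suffices only if the output tokens are independent.*

### 3.2 Recognizable loss can be restored

**Definition 5.** A *certified sampler* for $P$ with *loss* $\eta$ is a pair of circuits. One is a randomized test that accepts each $x$ in the support of $P$ with some probability $\alpha(x)$, where $\mathbb E_P[\alpha]\ge1-\eta$. The other is a sampler for the measure $\alpha P$.

**Theorem 6.** *Let $N$ be the least power of two that is at least the number of vertices of a trellis. Suppose every $P_{uv}$ has a certified sampler with loss $1/(16N)$, size $s$, and depth $d$. Then $W/\widehat Z$ has a sampler of size $\mathrm{poly}(s,n,w,\beta)$ and depth $O(d)$.*

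To see why, test longer and longer prefixes of a path, and restart at the first rejection. This parses the path into segments, each of which we can sample. The segments appear to require sequential generation, since each starts where the previous one ended. However, rejections are so rare that we can multiply their probabilities by $2N$. This factor pays for *guessing* every breakpoint independently.

### 3.3 Every trellis has a certified sampler

**Proposition 7 (short trellises).** *For every trellis, $W/\widehat Z$ has a sampler of constant depth and size $\mathrm{poly}(2^n,w,\beta)$.*

**Proposition 8.** *For every trellis and every $\eta>0$, $P$ has a certified sampler with loss $\eta$, constant depth, and size $\mathrm{poly}(n,w,\beta,1/\eta)$.*

A natural sampler draws the midpoint of the path and recurses on both halves. Each state then depends on $\log n$ earlier draws, and enumerating them takes size $w^{\log n}$. We instead choose the cuts adaptively, to balance the information that each cut shares with the two endpoints. All draws along a branch can then be named with $O(\log(nw/\eta))$ bits in total, so a circuit can try every name. The adaptive choices condition the chain at logarithmically many positions per branch, and Proposition 7 lets us sample under that conditioning.

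## 4 Discussion

**Generation and recognition.** The model and any constraint are fixed when the circuit is built. This is necessary: continuing an arbitrary prompt would compute parity even for a constant-size HMM.

**Transformers.** Nonuniform $\mathsf{AC}^0$ is the power of constant-precision, logarithmic-width transformers with polynomial padding (London and Kanade, 2025). Our denoiser uses scratch tokens and a fixed unmasking order, so Corollary 4 is consistent with the random-unmasking lower bound of Feng et al. (2025). Without revision, nearly linear scratch space is needed even for fixed automata (Zhang et al., 2026).

**Limitations.** These are expressivity results. The circuits contain hardwired tables and acceptance probabilities, and we do not show how to compute or learn them efficiently. The polynomial size bound has a large degree. We also leave open the case of tree-structured models with polynomially many states.

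## 5 Conclusion

A sequential generator with logarithmic memory can be replaced by a polynomial-size constant-depth circuit with the identical output law. For DLMs with polynomial scratch space, every such HMM whose tokens are dependent takes exactly two steps.

## A Related work on shallow sampling

The closest work is Zhang et al. (2026). They sample the runs of a fixed automaton exactly by lifting it to an aperiodic automaton, and they also treat finite Markov chains. For automata they use only $n$ random bits, far fewer than we do. Their lifting treats the number of states as a constant. Other constant-depth samplers use special structure, such as group products (Kilian, 1988) or symmetry (Viola, 2012). General chains can be sampled in polylogarithmic depth (Teng, 1995). Chattopadhyay et al. (2022) prove small-space analogues of $\mathsf{AC}^0$ sampling lower bounds. Theorem 1 gives a containment between the two models.

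Several of our gadgets adapt known ideas.

- Lemma 9 is an elementary Bernoulli factory (Keane and O'Brien, 1994) for a known bias.
- Lemma 12 uses conditionally independent copies and a standard entropy inequality from the study of common information (Zhang and Yeung, 1998; Makarychev et al., 2002).
- Lemma 13 uses correlated sampling (Holenstein, 2007) and a dyadic form of inverse binomial sampling (Haldane, 1945). Naming a sample relative to a second distribution follows Braverman and Rao (2011) and Li and Anantharam (2021).
- The expansion in Theorem 6 resembles error reduction for weighted pseudorandom generators (Cohen et al., 2021; Pyne and Vadhan, 2021). Their terms are signed, whereas ours must be nonnegative.

## B Preliminaries

### B.1 Circuits

We use three standard operations of constant depth and size $\mathrm{poly}(M)$.

1. Look up a table, or select one of several subcircuits, by an index of $O(\log M)$ bits.
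2. Sample a measure with $\mathrm{poly}(M)$ outcomes and $\mathrm{poly}(M)$-bit dyadic masses, by comparing a uniform integer with hardwired thresholds.
3. Locate the $r$-th one in a string of $\mathrm{poly}(M)$ bits, for $r=O(\log M)$ (Ajtai and Ben-Or, 1984; Fagin et al., 1985).

Error parameters are rounded down to powers of two and are at most $1/2$.

### B.2 Cuts and their costs

For real $s\in[0,n]$, put $X_s=X_{\lfloor s\rfloor}$. This process is still Markov. Define the random variable

$$g[s,t]=\log\frac{P(X_s,X_t)}{P(X_s)P(X_t)}.$$

Then $g[0,n]=0$. For $a<m<b$, Bayes' rule and the Markov property give

$$\frac{P(X_m\mid X_a,X_b)}{P(X_m\mid X_b)}=2^{g[a,m]-g[a,b]},\qquad \frac{P(X_m\mid X_a,X_b)}{P(X_m\mid X_a)}=2^{g[m,b]-g[a,b]}.\tag{1}$$

The *cost* of cutting $[a,b]$ at $m$ is

$$|g[a,m]-g[a,b]|+|g[m,b]-g[a,b]|.$$

A *cut sequence* is a deterministic chain $[0,n]=J_0\supset\dots\supset J_h$, where $J_j$ is one of the two parts obtained by cutting $J_{j-1}$ at a point $m_j$. Its cost is the sum of the costs of its cuts. This is a function of the *cut values* $U=(X_{m_1},\dots,X_{m_h})$.

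## C Theoretical gadgets

### C.1 Rescaling a measure

**Lemma 9.** *Let $\mu$ have mass $c$ and a sampler of size $s$. Let $\rho>0$ be dyadic with at most $s$ bits, and suppose $\rho c\le1-\gamma$ with $\gamma>0$. Then $\rho\mu$ has a sampler of size $\mathrm{poly}(s,\lceil\rho\rceil,\log(1/\gamma))$ with constant additional depth.*

*Proof.* The case $c=0$ is trivial. If $\rho\le1$, keep the output with probability $\rho$. Otherwise, let $M$ be least such that $\sum_{i=0}^M(1-c)^i\ge\rho$. This condition is equivalent to $(1-c)^{M+1}\le1-\rho c$, so

$$M\le \frac1c\ln\frac1{1-\rho c}\le\rho\,(1+\ln(1/\gamma)).$$

By the choice of $M$, the number $a=\rho-\sum_{i=1}^M(1-c)^i$ lies in $[0,1]$. It is dyadic with $O(sM)$ bits, because $c$ is the success probability of a circuit of size $s$.

Run independent copies $0,\dots,M$ of the sampler and take the first successful one. If that is copy $0$, keep its output only with probability $a$. The resulting measure is $(a+\sum_{i=1}^M(1-c)^i)\mu=\rho\mu$. ∎

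### C.2 Choosing cheap cuts

**Lemma 10.** *Fix intervals $[0,n]=J_0\supseteq\dots\supseteq J_h$, and let $V=\sum_i|g(J_i)-g(J_{i-1})|$. Then $\Pr[V\ge\log w+2h+3y]\le2^{-y}$.*

*Proof.* Write $J_{i-1}=[s,t]$ and $J_i=[s',t']$, and condition on the endpoint values of $J_0,\dots,J_{i-1}$. By the Markov property, only $x_s$ and $x_t$ matter. On the support,

$$P(x_{s'},x_{t'}\mid x_s,x_t)\,2^{g(J_{i-1})-g(J_i)}=P(x_{s'}\mid x_s)P(x_{t'}\mid x_t).$$

So $2^{g(J_{i-1})-g(J_i)}$ has conditional mean at most one. The total decrease $V^-=\sum_i(g(J_{i-1})-g(J_i))^+$ therefore satisfies $\mathbb E\,2^{V^-}\le2^h$. Also $\mathbb E\,2^{g(J_h)}\le w$, since $2^{g[s,t]}\le1/P(X_s)$.

We have $V=g(J_h)+2V^-$, so Hölder's inequality gives $\mathbb E\,2^{V/3}\le(w4^h)^{1/3}$. Markov's inequality finishes the proof. ∎

**The splitter.** We define a recursive procedure that starts on $[0,n]$ and has two kinds of operation. A *query* asks one yes/no question about $X$. A *cut* reveals a value $X_m$, after which the procedure continues separately on both sides of $m$.

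Each branch proceeds in *phases*. A phase has a *base* $B$, the interval on which it began. The *$k$-grid* divides $B$ into $2^k$ equal cells. An interval $J\subseteq B$ is *$k$-far* if $|g(J)-g(B)|\ge160k$. A *$k$-witness* is a cell of the $k$-grid or an interval that a query has shown to be $k$-far.

The state is an interval $[a,b]\subseteq B$, a *level* $k$, and a partition of $[a,b]$ into at most three *pieces*. Each piece has its endpoints on the $2k$-grid and lies in a $k$-witness. A phase starts at level $1$, with the two halves of $B$ as pieces.

If $b-a\le1$, the branch stops. Otherwise, if only one piece remains, a new phase begins with base $[a,b]$. Otherwise the splitter makes the following *move*. Here $c$ is the right end of the first piece, "far" means $2k$-far, and *promoting* an interval sets its level to $2k$.

1. Query $[a,c]$. If it is far, binary search the $2k$-grid in $[c,b]$ for adjacent points $m<m'$ such that $[a,m]$ is far, and either $m'=b$ or $[a,m']$ is not far.
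   - If $m'=b$, or a further query shows that $[m',b]$ is far, promote $[a,b]$. Its pieces are $[a,m]$, $[m,m']$, and $[m',b]$ if $m'<b$.
   - Otherwise cut at $m'$. Promote $[a,m']$, with pieces $[a,m]$ and $[m,m']$. The part $[m',b]$ stays at level $k$ and inherits its pieces.
2. If $[a,c]$ is not far, query $[c,b]$. If that is far, perform the mirror image of step 1, searching in $[a,c]$.
3. If neither is far, cut at $c$. Both parts stay at level $k$ and inherit their pieces.

Record each operation by one bit: the answer to a query, or the side taken after a cut. The resulting binary strings are *nodes*. A node alone determines the state, the witnesses, and the next operation. The trajectory $X$ determines which nodes are reached.

**Lemma 11.** *With probability at least $1-\varepsilon$, every branch of the splitter has at most $48\log(3nw/\varepsilon)$ operations and total cost $O(\log(nw/\varepsilon))$.*

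*Proof.* A move at level $k$ uses at most $2k+4\le6k$ operations. Both parts of any cut are not $2k$-far. Neither is the interval being cut, which is $B$ or a part of an earlier cut in the phase. So the cut costs at most $1280k$.

After a move, each resulting interval is promoted or has fewer pieces. Hence a branch makes at most two moves per level in each phase.

Consider a node where a move begins. Define its *load* $\Lambda$ as the current level plus the final levels of all earlier phases. Since levels double, the branch has used at most $24\Lambda$ operations and cost $O(\Lambda)$ by the end of this move. It remains to bound $\Lambda$ at reached nodes.

Let the bases so far be $B_1,\dots,B_p$. For $i<p$, let $Q_i$ be the witness containing the last remaining piece of phase $i$. Let $Q_p$ be the witness of a longest current piece, so that $|Q_p|>1/3$. The node determines the chain

$$[0,n]=B_1\supseteq Q_1\supseteq B_2\supseteq\dots\supseteq B_p\supseteq Q_p,$$

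which has fewer than $2\Lambda$ steps. Let $V$ be its variation, as in Lemma 10. A cell witness at level $k$ shrinks the length by a factor $2^k$. If the node is reached, a far witness at level $k$ adds at least $160k$ to $V$. Thus

$$\Lambda\le\log(3n)+V/160.$$

Fewer than $2^{24\Lambda}$ nodes have load $\Lambda$. Apply Lemma 10 to each of them with $y=25\Lambda+\log(1/\varepsilon)$, and sum over $\Lambda\ge1$. With probability at least $1-\varepsilon$, all these nodes satisfy

$$V\le\log w+79\Lambda+3\log(1/\varepsilon).$$

The last two displays give $\Lambda\le2\log(3nw/\varepsilon)$. ∎

### C.3 Covering cheap branches by product distributions

**Lemma 12.** *Fix a cut sequence and $D\ge0$, and let $R=2^{5D+2}\varepsilon^{-17}$. There is a list of at most $R$ product distributions $q$ such that*

$$\Pr\big[\text{the cost is at most }D,\text{ and }P(U)>R\,q(U)\text{ for every listed }q\big]\le\varepsilon.$$

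*Proof.* Let $E$ be any set of values of $U$ with cost at most $D$ and $P(E)\ge\varepsilon$. We find a product distribution $q$ with $P(E\cap\{P\le Rq\})\ge1/R$. Repeatedly removing such subsets proves the lemma.

Let $\mu=P(\cdot\mid E)$ and $\kappa=\mathrm{KL}(\mu\|P)\le\log(1/\varepsilon)$. All expectations and entropies below are under $\mu$. Let $S_j=(A_j,A'_j)$ be the values at the endpoints of $J_{j-1}$, and set

$$\delta_j=I(U_j;A_j\mid A'_j)+I(U_j;A'_j\mid A_j)+I(A_j;A'_j\mid U_j),\qquad\delta=\sum_j\delta_j.$$

*Step 1: $\delta\le D+3\kappa$.* Since $P(U)=\prod_jP(U_j\mid S_j)$, we have $\kappa=\tau+\sum_je_j$, where

$$\tau=\sum_jH(U_j\mid S_j)-H(U)\ge0,\qquad e_j=\mathbb E\log\frac{\mu(U_j\mid S_j)}{P(U_j\mid S_j)}\ge0.$$

Nonnegativity of relative entropy gives

$$I(U_j;A_j\mid A'_j)\le e_j+\mathbb E\log\frac{P(U_j\mid S_j)}{P(U_j\mid A'_j)},$$

and likewise with the endpoints exchanged. By (1), the first two terms of $\delta_j$ sum over $j$ to at most $D+2\kappa$.

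For the third term, let $O_j$ be the endpoint value dropped in passing from $J_{j-1}$ to $J_j$. Generating the values from the inside outward gives $P(U)=P(S_{h+1})\prod_jP(O_j\mid U_j)$. Hence

$$\kappa+H(U)\ge H(S_{h+1})+\sum_jH(O_j\mid U_j).$$

On the other hand, $H(U)\le H(S_{h+1})+\sum_jH(O_j\mid S_{j+1})$. Subtracting gives $\kappa\ge\sum_jI(A_j;A'_j\mid U_j)$.

*Step 2: copies.* Given $U$, draw each $Y_j$ independently from $\mu(U_j=\cdot\mid S_j)$. If a variable $T$ is independent of $Y_j$ given $S_j$, then

$$\begin{aligned}I(Y_j;S_j\mid T)&\le I(A_j;A'_j\mid T)+I(Y_j;A_j\mid A'_j,T)+I(Y_j;A'_j\mid A_j,T)\\&\le I(A_j;A'_j\mid T)+I(U_j;A_j\mid A'_j)+I(U_j;A'_j\mid A_j).\end{aligned}\tag{2}$$

The first line uses the chain rule and $I(Y_j;A_j\mid T)\le I(Y_j,A'_j;A_j\mid T)$. The second uses $I(Y_j;A_j\mid A'_j,T)\le I(Y_j;A_j,T\mid A'_j)=I(U_j;A_j\mid A'_j)$ and its mirror image.

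Take $T=U_j$ in (2). Since $U_j$ and $Y_j$ are exchangeable given $S_j$, we get $I(U_j;S_j\mid Y_j)\le\delta_j$.

Next take $T=Y_{j-1}$. The pair $S_j$ consists of $U_{j-1}$ and one coordinate of $S_{j-1}$, so $I(A_j;A'_j\mid Y_{j-1})\le\delta_{j-1}$. Thus $I(Y_j;S_j\mid Y_{j-1})\le\delta_{j-1}+\delta_j$. As $S_1$ is constant,

$$I(U;Y)\le\sum_{j\ge2}\big(H(Y_j\mid Y_{j-1})-H(Y_j\mid S_j)\big)\le2\delta.$$

*Step 3: the product.* Let $\mu_y$ be the law of $U$ given $Y=y$. Let $q_y$ be the product of the laws of $U_j$ given $Y_j=y_j$. Then

$$\mathbb E\,\mathrm{KL}(\mu_Y\|P)=\kappa+I(U;Y),$$

$$\mathbb E\,\mathrm{KL}(\mu_Y\|q_Y)=\sum_jI(U_j;S_j\mid Y_j)+\tau+I(U;Y).$$

These sum to at most $5\delta+2\kappa\le5D+17\kappa\le\log(R/4)$. Fix a $y$ for which the two divergences sum to at most $\log(R/4)$, and put $q=q_y$.

Jensen's inequality under $\mu_y$ gives $\sum_{u\in E}\sqrt{P(u)q(u)}\ge2/\sqrt R$. The terms with $P>Rq$ contribute at most $1/\sqrt R$. By Cauchy–Schwarz, the remaining terms have $P$-mass at least $1/R$. ∎

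### C.4 Sampling a tree of dependent labels

Label the binary strings of length less than $L$ by elements of a set $\Gamma$. The *history* $h_z$ of a node $z$ lists the labels of its proper prefixes. A *tree process* is a law of the form

$$\Pi(\lambda)=\prod_z\nu_z(\lambda_z\mid h_z).$$

Suppose each root-to-leaf branch has a list of at most $R$ product distributions on $\Gamma^L$. A labeling is *covered* if, on every branch, the probability of its label sequence is at most $R$ times the probability under some listed distribution.

**Lemma 13.** *Suppose that for each $z$, a circuit $K_z$ of size $s$ and depth $d$ samples a multiple $\theta_z(h)\,\nu_z(\cdot\mid h)$, given any history $h$ of positive probability. Then there are a test, with acceptance probabilities $\alpha$, and a sampler for $\alpha\Pi$ such that*

$$\mathbb E_\Pi\big[(1-\alpha)\mathbf 1_{\rm covered}\big]\le\eta+\sum_z\mathbb E_\Pi[1-\theta_z(h_z)].$$

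*Both have depth $O(d)$ and size $\mathrm{poly}(s,|\Gamma|,2^L,R,1/\eta)$.*

*Proof.* *Step 1: reduction to $\theta_z=1$.* Treat $\bot$ as a label, and let $\Pi'$ be the tree process whose kernels are the output laws of the $K_z$. On labelings without $\bot$ we have $\Pi'=\Pi\prod_z\theta_z$, and likewise along each branch. So covered labelings remain covered.

Suppose we have a test $\alpha'$ and a sampler for $\Pi'$. Discard sampled labelings that contain $\bot$. Let the test also run each $K_z(h_z)$ once and require success. Then $\alpha=\alpha'\prod_z\theta_z$, and the bound follows from

$$1-\alpha\le\sum_z(1-\theta_z)+(1-\alpha')\prod_z\theta_z.$$

From now on $\theta_z=1$, and we pad $\Gamma$ so that $\sigma=|\Gamma|$ is a power of two. Put $\delta=\eta/(4R2^L)$.

*Step 2: a selection rule.* Each node receives $M=\lceil2\sigma/\delta\rceil$ independent *proposals* $(\xi,t)$. Here $\xi$ is uniform in $\Gamma$, and $t$ is an independent uniform multiple of $1/(2\sigma)$ in $[0,1)$. For $t>0$, let $\ell(t)\le\sigma$ be the power of two with $1/(2\ell)\le t<1/\ell$.

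Each proposal also has $\sigma$ independent seeds for $K_z$. Given a history $h$, these yield samples $y_1,\dots,y_\sigma$ from $\nu=\nu_z(\cdot\mid h)$. *Accept* the proposal if $t>0$ and, with $\ell=\ell(t)$:

- $\xi$ occurs exactly once in $y_1,\dots,y_\ell$; and
- either $\ell=\sigma$, or $\xi$ occurs in $y_{\ell+1},\dots,y_{2\ell}$.

Let $\mathrm{Sel}_z(h)$ be the $\xi$ of the first accepted proposal. If there is none, use one further sample from $K_z(h)$.

Fix $x$ with $p=\nu(x)>0$. Let $G\ge1$ be geometric with parameter $p$, and put $\ell_x=\min(\sigma,2^{\lfloor\log G\rfloor})$. For $\ell<\sigma$,

$$\begin{aligned}\Pr[\xi=x,\ \ell(t)=\ell,\ \text{accept}]&=\frac1\sigma\cdot\frac1{2\ell}\cdot\ell p(1-p)^{\ell-1}\big(1-(1-p)^\ell\big)\\&=\frac p{2\sigma}\Pr[\ell_x=\ell].\end{aligned}\tag{3}$$

For $\ell=\sigma$, the last factor of the first line is absent and the conclusion is the same. So each proposal is accepted with probability $1/(2\sigma)$, and $\mathrm{Sel}_z(h)$ has law exactly $\nu$. The *true labeling*, defined recursively by $\lambda_z=\mathrm{Sel}_z(h_z)$, has law exactly $\Pi$.

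*Step 3: the sampler.* Fix a branch $z_1,\dots,z_L$ and a listed $q=\bigotimes_jq_j$. The *band* of a proposal at $z_j$ with $t>0$ and $q_j(\xi)>0$ is $\lceil t/q_j(\xi)\rceil$. A *name* consists of $q$ and positive integers $(e_j,r_j)_{j\le L}$ with

$$\prod_je_j\le e_*:=R\,50^L\delta^{-3},\qquad\sum_jr_j\le r_*:=6\big(L+\log(1/\delta)\big).$$

A name *decodes* to the sequence whose $j$-th entry is the $\xi$ of the $r_j$-th proposal in band $e_j$ at $z_j$, if all these exist. Since $\sum_{e\ge1}e^{-2}<2$, there are at most $R\,e_*^2\,2^L\,2^{r_*}$ names.

The sampler decodes all names in parallel. For each decoded sequence, it checks in parallel that every entry equals $\mathrm{Sel}_{z_j}$ of the preceding entries. All checks at a node use the same proposals and seeds. By induction, a sequence passes if and only if it is the true label sequence.

If every branch has a passing sequence, the sampler outputs the true labeling. Otherwise it fails. It therefore samples $\alpha\Pi$, where $\alpha(\lambda)$ is the probability, given that the true labeling is $\lambda$, that every branch of $\lambda$ has a name.

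*Step 4: the test.* Whether a branch has a name depends only on $\lambda$ and the proposals, and not on the seeds. Given $\lambda$, the nodes' randomness is independent, with node $z$ conditioned on $\mathrm{Sel}_z(h_z)=\lambda_z$. So it suffices to sample the proposals of one node given $\mathrm{Sel}_z(h)=x$.

Run the selection rule with fresh randomness. If no proposal is accepted, keep all proposals. Otherwise replace the first accepted one by $(x,t)$. To draw $t$, obtain $\ell_x$ by locating the first $x$ among $\sigma$ fresh samples of $K_z(h)$. Then choose $t$ uniformly among the $\sigma/\ell_x$ values with $\ell(t)=\ell_x$.

The selected label is independent of the index of the first acceptance together with the other proposals. By (3), this procedure therefore has exactly the conditional law. It uses finitely many fair bits. The test accepts if every branch of $\lambda$ has a name under the resulting proposals.

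*Step 5: the loss.* For the analysis, extend each list of proposals to an infinite one. This changes nothing except with probability at most $2^L\cdot2\sigma/M\le2^L\delta$.

Fix a branch and a listed $q$. Let $(x_j,t_j)$ be the selected proposal at $z_j$, and put $p_j=\nu_{z_j}(x_j\mid h_{z_j})$. Let $e_j$ be its band and $r_j$ its position within that band, with $r_j=1$ if $q_j(x_j)=0$. Each of the following fails with probability at most $\delta$. All one-step bounds are conditional on the earlier nodes.

- $\prod_j(1+t_j/p_j)\le25^L\delta^{-2}$. By (3), we may take $t_j\le\max(1/\sigma,2/G)$. We have $\mathbb E[1/(\sigma p_j)]\le1$ and $\Pr[1/(p_jG)>y]\le1/y$. Hence $\mathbb E\sqrt{1+t_j/p_j}\le2+2\sqrt2<5$, and Markov's inequality applies.
- $\prod_j(1+q_j(x_j)/p_j)\le2^L/\delta$. Each factor has mean at most two.
- $\sum_jr_j\le r_*$. A proposal lies in a given band with probability at most $\frac1\sigma\sum_x(q_j(x)+\frac1{2\sigma})=\frac3{2\sigma}$, and it is accepted with probability $\frac1{2\sigma}$. The rejected proposals are independent of the selected pair. Thus $\Pr[r_j>k]\le(3/4)^k$, so $\mathbb E(8/7)^{r_j}\le2$. Finally, $(8/7)^6>2$.

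If the true labeling is covered, then on each branch some listed $q$ has $\prod_jp_j/q_j(x_j)\le R$. Since

$$e_j\le\Big(1+\frac{t_j}{p_j}\Big)\Big(1+\frac{q_j(x_j)}{p_j}\Big)\frac{p_j}{q_j(x_j)},$$

the three bounds give a name for that branch. The total failure probability is at most $2^L\delta+3R2^L\delta\le\eta$. ∎

## D Proofs

### D.1 Proof of Theorem 6

Let $\alpha_{uv}$ be the acceptance probability of the test for $P_{uv}$, with $\alpha_{uu}=1$. For a path $x$ from $u$ to $v$, define

$$C_{uv}(x)=W(x)\prod_{v'\text{ interior to }x}\alpha_{uv'}(x_{\le v'}),\qquad F_{uv}(x)=C_{uv}(x)\big(1-\alpha_{uv}(x)\big).$$

Here $x_{\le v'}$ is the prefix of $x$ ending at $v'$. Splitting according to the first rejected prefix shows that every $u$–$f$ path satisfies

$$W(x)=C_{uf}(x)+\sum_{v\text{ interior to }x}F_{uv}(x_{\le v})\,W(x_{\ge v}).$$

Iterating from $u_0=o$ gives

$$W(x)=\sum_{k=0}^{n-1}\ \sum_{u_1,\dots,u_k}F_{u_0u_1}\cdots F_{u_{k-1}u_k}\,C_{u_kf}.\tag{4}$$

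The inner sum is over increasing sequences of interior vertices of $x$. Each factor is evaluated on the corresponding segment.

*Sampling a segment.* Choose a predecessor $v'$ of $v$ with probability $Z_{uv'}Z_{v'v}/\widehat Z_{uv}$, and fail with the remaining probability. These numbers are dyadic and sum to at most one. Run the certified sampler for $P_{uv'}$ and append $v$. Run independent tests at all other interior vertices, and fail unless all accept. This samples exactly $C_{uv}/\widehat Z_{uv}$.

Requiring also that the test at $v$ rejects gives a sampler for $F_{uv}/\widehat Z_{uv}$. That measure has mass at most $1/(16N)$.

*Rescaling.* Since $Z_{uv}Z_{vf}\le Z_{uf}$, the dyadic number $\rho=2N\widehat Z_{uv}\widehat Z_{vf}/\widehat Z_{uf}$ is at most $8N$. Lemma 9 with $\gamma=1/2$ gives a sampler for

$$F'_{uv}=2N\,\frac{\widehat Z_{vf}}{\widehat Z_{uf}}\,F_{uv}.$$

*Guessing the breakpoints.* Choose $k\in\{0,\dots,n-1\}$ with probability $2^{-k-1}$, and otherwise fail. Choose $u_1,\dots,u_k$ independently and uniformly from $N$ indices. Fail unless $o,u_1,\dots,u_k,f$ are vertices in strictly increasing layers, joined by paths of positive weight.

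Run the samplers for all $F'_{u_{i-1}u_i}$ and for $C_{u_kf}/\widehat Z_{u_kf}$ independently and in parallel. If all succeed, concatenate their outputs. Each term of (4) is produced with the multiplier

$$2^{-k-1}N^{-k}\cdot(2N)^k\frac{\widehat Z_{u_kf}}{\widehat Z_{of}}\cdot\frac1{\widehat Z_{u_kf}}=\frac1{2\widehat Z}.$$

We have thus sampled exactly $W/(2\widehat Z)$.

*Removing the factor two.* If $Z<\widehat Z$, apply Lemma 9 with $\rho=2$ and $\gamma=1/\widehat Z$. If $Z=\widehat Z$, fix a path $x^*$ of positive weight and first turn the output $x^*$ into $\bot$. The same application of Lemma 9 then gives every $x\ne x^*$ probability exactly $P(x)$. Output $x^*$ in place of $\bot$.

We have $\log\widehat Z\le n(\beta+\log w)+1$, and only a constant number of stages were composed. The size and depth bounds follow. ∎

### D.2 Proof of Proposition 7

Every subtrellis is again a trellis. By Theorem 6, it suffices to build a certified sampler for $P$ with loss $O(\varepsilon)$, constant depth, and size $\mathrm{poly}(2^n,w,\beta,1/\varepsilon)$.

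*Cheap trees.* A *split tree* cuts $[0,n]$ recursively at integers until only unit intervals remain. There are at most $4^n$ split trees. Call one *cheap* for $x$ if, on every branch, the costs rounded up to integers sum to at most $D$.

Run the splitter on $x$, round all times down, and delete cuts that coincide with an endpoint. This gives a split tree, and the remaining cuts keep their costs. So by Lemma 11, for some $D=O(n+\log(w/\varepsilon))$, a cheap tree exists with probability at least $1-\varepsilon$.

Let $T(x)$ be the first cheap tree in a fixed order. It is computable in constant depth within our size bound. Each rounded cost is a lookup on three vertices, and each branch is checked by an OR over at most $2^{D+n}$ vectors of costs.

*One tree.* For a fixed split tree $T$, the cut values form a tree process, which we pad with blank labels. Its labelings correspond bijectively to paths. Between endpoint values $u$ and $v'$, draw $v$ with probability $Z_{uv}Z_{vv'}/\widehat Z_{uv'}$. Taking the first success among $O(n+\log(1/\varepsilon))$ attempts gives a kernel circuit with $1-\theta_z\le\varepsilon8^{-n}$.

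Apply Lemma 12 to each branch with error $\varepsilon8^{-n}$, and then Lemma 13 with $\eta=\varepsilon4^{-n}$. We obtain a test $\alpha_T$ and a sampler for $\alpha_TP$ with

$$\mathbb E_P\big[(1-\alpha_T)\mathbf 1_{T\text{ is cheap}}\big]\le3\varepsilon4^{-n}.$$

*All trees.* Choose $T$ uniformly from $4^n$ indices, failing on unused ones. Run its sampler, and keep the output $x$ only if $T(x)=T$. Rescale by Lemma 9 with $\rho=(1-\varepsilon)4^n$ and $\gamma=\varepsilon$.

The result is $\alpha P$, where $\alpha(x)=(1-\varepsilon)\alpha_{T(x)}(x)$, and $\alpha(x)=0$ if no tree is cheap. The test computes $T(x)$, runs that tree's test, and tosses a coin of bias $1-\varepsilon$. The loss is at most $5\varepsilon$. ∎

### D.3 Proof of Proposition 8

The case $n=1$ is trivial. Let $\varepsilon=\eta/4$, and truncate the splitter after $L=\lceil48\log(3nw/\varepsilon)\rceil$ operations per branch. A node is *active* if it is reached and performs an operation. Label active queries by their answers, active cuts by their values, and all other nodes by a blank. Let $\lambda(x)$ be the labeling produced on $x$, and let $\Pi$ be the law of $\lambda(X)$.

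The outcome of each operation is a lookup on at most four vertices of $x$. A node is reached when the answers above it agree with its address. So $\lambda(x)$ is computable in constant depth and polynomial size.

Call $x$ *finished* if no branch was truncated. This can be checked from $\lambda(x)$. For finished $x$, all final intervals have length at most one. Every $[t,t+1)$ with integer $0<t<n$ then contains a cut, so $x$ can be read off $\lambda(x)$. In particular, $\Pi(\lambda(x))=P(x)$.

*$\Pi$ is a tree process.* Reveal labels in breadth-first order. The endpoints of the current interval and of the base have been revealed by ancestors. So, given the ancestors' labels, each new label constrains only one variable $X_m$, with $m$ interior to the node's interval.

Consider an active node $z$ with interval $[a,b]$. Any earlier active node that is not its ancestor separated from it at a cut, and so constrains a time outside $(a,b)$. By the Markov property, the law of $(X_s)_{a<s<b}$ given all earlier labels is its law given $X_a$, $X_b$, and the ancestors' query constraints inside $(a,b)$. This depends only on $h_z$.

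*Sampling the kernels.* At most $L$ times inside $(a,b)$ matter: those of the ancestors' queries and that of $z$. Restrict the trellis between $X_a$ and $X_b$ to the corresponding layers, using the numbers $Z_{uv}$ as edge weights. This gives a trellis of length at most $L+1$ whose weights have polynomially many bits. Proposition 7 samples its path law exactly, conditional on a success event of probability more than $1/2$. The size is polynomial because $2^L=\mathrm{poly}(nw/\varepsilon)$.

The circuit $K_z$ outputs a blank if the history makes $z$ inactive. Otherwise it selects the sampler for the given endpoint values and runs $M$ copies. It takes the first successful copy that satisfies the constraints, and returns the corresponding label. This samples $\theta_z\nu_z$ with $1-\theta_z\le(1-\pi/2)^M$. Here $\pi$ is the probability of the constraints inside $(a,b)$, given $X_a$ and $X_b$.

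Let $U$ be the values at the cut times above $z$, and let $\pi'(U)=\Pr[z\text{ is reached}\mid U]$. Then $\pi'\le\pi$, so

$$\mathbb E_\Pi[1-\theta_z]\le\mathbb E\big[\pi'(1-\pi'/2)^M\big]\le2/M.$$

Take $M=2^{L+1}/\varepsilon$, so that these terms sum to at most $\varepsilon$.

*Covering.* For every node, apply Lemma 12 to the cuts at or above it. Use the cost bound of Lemma 11 and error $\varepsilon2^{-L}$. This gives $R=\mathrm{poly}(nw/\varepsilon)$.

The labels on a branch are determined by its last active node, that node's answer if it is a query, and the cut values $U$. Their probability is at most $P(U)$. For each choice of last node and answer, extend the listed distributions by point masses on all the other labels. Each branch gets at most $2LR$ product distributions.

By Lemmas 11 and 12, $X$ is finished and $\lambda(X)$ is covered with probability at least $1-2\varepsilon$.

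*The certified sampler.* Apply Lemma 13 with error $\varepsilon$. The sampler draws a labeling, and outputs the corresponding path if it is finished. The test computes $\lambda(x)$, rejects if $x$ is unfinished, and otherwise runs the test of Lemma 13. These circuits satisfy Definition 5 with loss at most $4\varepsilon=\eta$. ∎

### D.4 Proofs of Theorem 1 and its corollaries

**Theorem 1.** Apply Proposition 8 to every subtrellis with $\eta=1/(16N)$, and then apply Theorem 6. ∎

**Corollary 2.** For (1), use pairs (state, symbol) as the vertices of layers $1,\dots,n$. Give each edge weight $2^{2\beta}$ times the product of its transition (or initial) probability and its emission probability. Join layer $n$ to a sink by edges of weight one. Then $Z=2^{2\beta n}$, and Theorem 1 applies.

For (2), round each probability down to a multiple of $2^{-\beta}$, and add each distribution's deficit to its largest entry. The total variation error is at most $n(w+|\Sigma|)2^{-\beta}$. Now apply (1).

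For (3), add the automaton's state to each vertex, and join only accepting vertices to the sink. The sampler of Theorem 1 succeeds with probability $Z/\widehat Z>1/2$. Return the first success among $k$ copies. ∎

**Corollary 3.** On uniform input, the program is a one-bit HMM whose state holds the current vertex and the last input bit. Apply Corollary 2(1), and read $\varphi(x)$ from the final state. ∎

**Corollary 4.** In the first step, fill the scratch positions with fair bits. In the second, fill each output position with the corresponding output of the circuit from Corollary 2(1), evaluated on those bits.

A one-step DLM draws all tokens independently given the fully masked sequence. Its output law is therefore a product distribution. ∎
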